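# A short convergence proof for a relaxed-inertial CGP algorithm for continuous monotone equations with convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Wang proved that their relaxed-inertial conjugate gradient projection (CGP) algorithm converges to a solution of a convex-constrained system of equations in $R^n$, provided that the mapping is continuous and monotone and a solution exists. We give a short, direct proof under the same hypotheses. One nonincreasing sequence accounts for the inertial term. One inequality for the residual shows both that the line search terminates and that every cluster point is a zero of the mapping. The proof sums no series, takes no limit of search directions or steplengths, and avoids the usual argument by contradiction about the lower limit of the residual.

*Keywords:* Monotone equations, hyperplane projection, inertial extrapolation, backtracking, global convergence.

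*2020 MSC:* 65K05, 65H10, 90C30, 90C56.

## 1. Introduction

Many models in signal recovery and machine learning lead to the problem

$$E(x)=0,\qquad x\in\mathcal C, \tag{1.1}$$

where $\mathcal C\subset R^n$ is nonempty, closed and convex, and $E:R^n\to R^n$ is continuous and monotone, that is,

$$(E(x)-E(y))^T(x-y)\geqslant 0\qquad\text{for all }x,y\in R^n.$$

Most derivative-free projection methods for (1.1) descend from the hyperplane technique of Solodov and Svaiter [10]. For example, Gonçalves and Menezes [2] and Ou and Li [8] gave frameworks covering whole classes of search directions. Jin et al. [5] added Anderson extrapolation with summable safeguards, and Hamiss et al. [4] studied spectral directions without Lipschitz continuity. Li and Wang [7] combined inertial extrapolation with a modification of the Hager-Zhang parameter [3]. Their main result [7, Theorems 4.5 and 4.6] is that, if (1.1) is solvable, the iterates and the extrapolated points converge to the same solution.

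The shortest proofs known to us that avoid Lipschitz continuity, including those in [4, 5, 7], follow one route. They first sum a series to show that the line search displacements vanish. They then suppose that the residual stays away from zero, deduce that the steplengths vanish, extract a limiting search direction, and derive two incompatible inequalities for it. When extrapolation is present, it is estimated twice, once for distances and once for squared distances.

This paper proves the theorem of Li and Wang in full by a shorter route. The simplifications are as follows.

- ♠ The residual is bounded by the change in $x$ and $E(x)$ over any step that is rejected or exceeds one. The search direction does not appear in this bound. The bound replaces both the argument by contradiction and the separate analysis of termination of the line search.
- ♠ The distances from a solution to the iterates and to the extrapolated points, shifted by $1/k$, interlace in one nonincreasing sequence. Their common limit makes the second estimate of the extrapolation and the summation unnecessary.

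Several ingredients come from earlier work. The descent constant $7/8$ and its derivation are those of Hager and Zhang [3]. The projection estimate (4.3) and the final passage from a cluster point to the whole sequence are as in [10]. Adding a bound on the remaining errors to obtain a monotone sequence is the standard device behind quasi-Fejér convergence [1, 9]. The computation in Lemma 4.1 is the familiar one that bounds the steplength from below for Lipschitz mappings (see [4, Lemma 7]), stopped before the Lipschitz constant enters. Continuity at backtracking trial points is also used for splitting methods by Tseng [11] and by Johnstone and Eckstein [6]. No result from these works is assumed below.

Section 2 proves two bounds on the search direction, and Section 3 states the algorithm. Section 4 contains the convergence proof. Section 5 compares it with earlier proofs, and Section 6 concludes.

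## 2. Properties of the search direction

We recall the construction in [7]. Given $t\in[0,1)$, the extrapolated point is

$$\nu_k=x_k+t_k(x_k-x_{k-1}),\qquad 
t_k=\begin{cases}\min\left\{t,\dfrac1{k^2\|x_k-x_{k-1}\|}\right\},&x_k\neq x_{k-1},\\[2mm] t,&\text{otherwise},\end{cases} \tag{2.1}$$

where $\|\cdot\|$ is the Euclidean norm. The directions are $d_0=-E(\nu_0)$ and, for $k\geqslant1$,

$$d_k=-g+\beta_kd,\qquad 
\beta_k=\frac{(h^Tg)(d^Th)-2\|h\|^2g^Td}{D}, \tag{2.2}$$

where $g=E(\nu_k)$, $d=d_{k-1}$, $h=E(\nu_k)-E(\nu_{k-1})$, and

$$D=\max\left\{\mu\|h\|^2\|d\|(\|d\|+1),\ (d^Th)^2\right\}.$$

We set $\beta_k=0$ if $D=0$, a case left undefined in [7]. We allow any $\mu>0$, whereas [7] requires $\mu>1/2$.

For every $k\geqslant0$,

$$-E(\nu_k)^Td_k\geqslant c_1\|E(\nu_k)\|^2,\qquad \|d_k\|\leqslant c_2\|E(\nu_k)\|, \tag{2.3}$$

with $c_1=7/8$ and $c_2=1+3/\mu$. This is clear if $k=0$ or $D=0$. Otherwise, put $a=\|g\|\,|d^Th|$ and $b=\|h\|\,|g^Td|$. The Cauchy-Schwarz inequality and $(a-4b)^2\geqslant0$ give

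$$\beta_kg^Td\leqslant\frac{ab-2b^2}{D}\leqslant\frac{a^2}{8D}\leqslant\frac{\|g\|^2}{8},
\qquad
\|\beta_kd\|\leqslant\frac{3\|h\|^2\|d\|^2\|g\|}{D}\leqslant\frac3\mu\|g\|,$$

and (2.3) follows from (2.2).

## 3. The algorithmic framework

Let $\mathcal P_{\mathcal C}$ be the Euclidean projection onto $\mathcal C$. We use the standard fact that $\|\mathcal P_{\mathcal C}[y]-z\|\leqslant\|y-z\|$ for all $y\in R^n$ and $z\in\mathcal C$.

**Algorithm 3.1** (Li and Wang [7], without stopping tests).

**Step 0.** Choose $x_0=x_{-1}\in R^n$, $t\in[0,1)$, $\mu>0$, $\sigma,\rho\in(0,1)$, $0<\eta_1<\eta_2$ and $\varpi\in(0,2)$. Set $k=0$.

**Step 1.** Compute $\nu_k$ by (2.1).

**Step 2.** Compute $d_k$ as in Section 2.

**Step 3.** Let $\alpha_k$ be the first $\alpha$ in the list $1,\rho,\rho^2,\dots$ such that

$$-E(\nu_k+\alpha d_k)^Td_k\geqslant\sigma\alpha\mathcal M_k(\alpha)\|d_k\|^2, \tag{3.1}$$

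where $\mathcal M_k(\alpha)=\max\{\eta_1,\min\{\|E(\nu_k+\alpha d_k)\|,\eta_2\}\}\in[\eta_1,\eta_2]$. Set $w_k=\nu_k+\alpha_kd_k$.

**Step 4.** Set

$$x_{k+1}=\mathcal P_{\mathcal C}[\nu_k-\varpi\lambda_kE(w_k)],\qquad \lambda_k=\frac{E(w_k)^T(\nu_k-w_k)}{\|E(w_k)\|^2},$$

with $\lambda_k=0$ if $E(w_k)=0$.

**Step 5.** Increase $k$ by one and go to Step 1.

*Remark 3.2.* The algorithm in [7] stops as soon as one of $\|E(x_k)\|$, $\|E(\nu_k)\|$, $\|E(w_k)\|$ is at most a tolerance $\epsilon$. Until then it agrees with Algorithm 3.1, so omitting the tests loses no generality.

## 4. Analysis of convergence

We use the following hypotheses.

**Hypothesis H1.** The solution set $\mathcal C_*$ of (1.1) is nonempty.

**Hypothesis H2.** The mapping $E$ is continuous and monotone on $R^n$.

Continuity is not displayed among the hypotheses of [7], but it is used throughout the proofs there. Remark 4.4 shows that it cannot be omitted.

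**Lemma 4.1.** *Suppose that $E$ is continuous, and put $c_3=c_2\max\{1,\sigma\eta_2\}/c_1$. At iteration $k$, let $\alpha>0$ and $u=\nu_k+\alpha d_k$. If $\alpha>1$ or $\alpha$ violates (3.1), then*

$$\|E(\nu_k)\|\leqslant c_3\big(\|E(u)-E(\nu_k)\|+\|u-\nu_k\|\big). \tag{4.1}$$

*In particular, Step 3 ends after finitely many trials.*

*Proof.* Let $g=E(\nu_k)$. If $g=0$, then (4.1) is trivial, $d_k=0$ by (2.3), and the first trial is accepted. Suppose that $g\ne0$. If $\alpha>1$, then (2.3) gives

$$c_1\|g\|^2\leqslant-g^Td_k\leqslant\|u-\nu_k\|\,\|g\|.$$

If $\alpha$ violates (3.1), then (2.3) gives

$$c_1\|g\|^2\leqslant(E(u)-g)^Td_k-E(u)^Td_k\leqslant\big(\|E(u)-g\|+\sigma\eta_2\|u-\nu_k\|\big)\,c_2\|g\|.$$

In either case, division by $c_1\|g\|$ yields (4.1). The right side of (4.1) tends to zero as $\alpha\downarrow0$, while the left side is fixed and positive. Hence all sufficiently small $\alpha>0$ satisfy (3.1). □

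**Theorem 4.2.** *Suppose that Hypotheses* H1 *and* H2 *hold. Then Algorithm 3.1 is well defined, and $\{x_k\}$, $\{\nu_k\}$ and $\{w_k\}$ converge to the same solution of (1.1). In particular, $\|E(\nu_k)\|\to0$.*

*Proof.* The algorithm is well defined by Lemma 4.1. Let $z\in\mathcal C_*$ be arbitrary, and put $s_k=\lambda_k\|E(w_k)\|$. Monotonicity gives $E(w_k)^T(w_k-z)\geqslant0$. Together with (3.1), this yields

$$E(w_k)^T(\nu_k-z)\geqslant E(w_k)^T(\nu_k-w_k)=s_k\|E(w_k)\|\geqslant\sigma\eta_1\|w_k-\nu_k\|^2. \tag{4.2}$$

Thus $\lambda_k\geqslant0$ and $\lambda_kE(w_k)^T(\nu_k-z)\geqslant s_k^2$, so that

$$\|x_{k+1}-z\|^2\leqslant\|\nu_k-z-\varpi\lambda_kE(w_k)\|^2\leqslant\|\nu_k-z\|^2-\varpi(2-\varpi)s_k^2. \tag{4.3}$$

For $k\geqslant1$, (2.1) gives $\|\nu_{k+1}-x_{k+1}\|\leqslant\frac1{(k+1)^2}\leqslant\frac1k-\frac1{k+1}$. Therefore

$$\|\nu_k-z\|+\frac1k\ \geqslant\ \|x_{k+1}-z\|+\frac1k\ \geqslant\ \|\nu_{k+1}-z\|+\frac1{k+1}. \tag{4.4}$$

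These terms form one nonincreasing sequence of positive numbers. Hence $\|\nu_k-z\|$ and $\|x_k-z\|$ have a common finite limit $\ell(z)$, and (4.3) gives $s_k\to0$.

In particular, $\{\nu_k\}$ is bounded. The continuous mapping $E$ is bounded on bounded sets, and $\|w_k-\nu_k\|\leqslant c_2\|E(\nu_k)\|$ by (2.3). So $\{w_k\}$ and $\{E(w_k)\}$ are bounded, and (4.2) gives $w_k-\nu_k\to0$.

Take a subsequence along which $\nu_k$ converges, say to $x_*$. By Step 3, the number $\alpha_k/\rho$ either exceeds one or violates (3.1). Thus (4.1) holds with

$$u=\nu_k+(w_k-\nu_k)/\rho .$$

Along the subsequence these points also tend to $x_*$, so (4.1) and continuity give $E(x_*)=0$. Since $\mathcal C$ is closed, $x_k\in\mathcal C$ for $k\geqslant1$, and $x_k-\nu_k\to0$, we have $x_*\in\mathcal C_*$.

We may therefore take $z=x_*$, and the subsequence shows that $\ell(x_*)=0$. Hence $x_k\to x_*$ and $\nu_k\to x_*$. It follows that $w_k\to x_*$ and $E(\nu_k)\to0$. □

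*Remark 4.3.* Theorem 4.2 contains Theorems 4.5 and 4.6 of [7]. It also shows that the stopping tests of Remark 3.2 are met after finitely many iterations for every $\epsilon>0$. The directions enter the proof only through (2.3). Monotonicity enters only through $E(w)^T(w-z)\geqslant0$ for $w\in R^n$ and $z\in\mathcal C_*$.

*Remark 4.4.* Without continuity the algorithm need not be defined. Let $\mathcal C=R^2$ and $E(p,q)=(2\operatorname{sgn}p,\operatorname{sgn}q)$ with $\operatorname{sgn}0=0$, except that $E(0,1)=(2,1)$. This mapping vanishes at the origin. It is monotone because it selects a subgradient of $2|p|+|q|$ at each point. For $x_0=(0,1)$ we get $d_0=(-2,-1)$, and the left side of (3.1) is at most $-3$ for every $\alpha\in(0,1]$. The first line search therefore never ends.

## 5. Comparison with earlier proofs

Table 1 locates the steps of the usual argument in [7] and in two close analyses. The method of [5] uses a different summable extrapolation. The method of [4] uses none, and its convergence theorem asserts only that the residual has lower limit zero. We have not made a line-by-line comparison with the frameworks [2, 8].

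**Table 1:** Steps of the earlier proofs and their replacements.

| Step | In [7] | In [5] | In [4] | Here |
|---|---|---|---|---|
| Cited lemma on perturbed monotone sequences | Lemma 4.1 | Lemma 4.1 | not needed | replaced by (4.4) |
| Second estimate of the extrapolation, for squared distances | Lemma 4.4 | Lemma 4.2 | not needed | not needed |
| Summation of fourth powers of the displacements | Lemma 4.4 | Lemma 4.2 | Lemma 9 | not needed |
| Lower limit of the residual, by contradiction through $\alpha_k\to0$ | Theorem 4.5 | Theorem 4.1 | Theorem 1 | replaced by (4.1) |
| Limiting direction and two limit inequalities for it | Theorem 4.5 | Theorem 4.1 | Theorem 1 | not needed |

The second and third steps disappear because (4.4) gives the two distances in (4.3) the same limit. The last two disappear because the direction is eliminated before any limit is taken. What remains is (4.1), an inequality between continuous functions of two points. Applying it at a fixed $\nu_k$ also replaces the separate termination argument in [7, Remark 3.3].

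## 6. Conclusion

For a continuous monotone mapping on $R^n$ with a zero in the closed convex set $\mathcal C$, convergence of the algorithm of Li and Wang follows from the classical projection estimate, the residual bound (4.1) and the chain (4.4). The proof covers every parameter choice allowed in [7] and needs no Lipschitz condition. Apart from elementary inequalities, it uses only the nonexpansiveness of the projection, the convergence of bounded monotone sequences, and compactness in $R^n$.
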